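# From sparse frequency blocks to window-independent phaseless sampling of compactly supported functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs, Liehr and Shafkulovska showed that a function supported in a compact set $K\subseteq\mathbb R^d$ is determined by spectrogram samples on a suitable product set, provided that certain systems of translates built from the window are complete. This article removes the completeness hypothesis by giving up the product structure. For every compact $K$ we construct one separated set such that, for every square-integrable window, two functions in $L^2(K)$ whose spectrograms agree on this set have the same spectrogram. Phase retrieval from the samples is then equivalent to a support condition on the window. The set can be chosen with at most $N(R)$ points in the centered ball of radius $R$, for any non-decreasing $N$ with $\int_1^\infty N(R)^2R^{-3}\,dR=\infty$. In particular, $O(R/\sqrt{\log R})$ points suffice in every dimension. Conversely, if $K$ has an interior point, then there is a Schwartz window which satisfies the support condition, but for which phase retrieval fails on every lattice and on every set whose counting function makes this integral converge.

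**Keywords.** phase retrieval, short-time Fourier transform, sampling, completeness, Beurling–Malliavin density

**AMS subject classifications.** 42A65, 42C30, 94A12, 94A20

## 1. Introduction

Two questions arise when a signal is to be recovered from samples of its spectrogram:

- Does the entire spectrogram determine the signal? For compactly supported signals, this depends only on the set where the window is non-zero.
- Do the samples determine the entire spectrogram? The available answers typically rely on analyticity of the window, or on completeness of its translates.

We show that, on suitable separated sets and for compactly supported signals, the second question has a positive answer for all square-integrable windows at once. We first recall the theorem which we improve and the work surrounding it.

### 1.1. Completeness of discrete translates

The short-time Fourier transform (STFT) of $f$ with respect to a window $g\ne0$ is

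$$V_gf(x,\omega)=\int_{\mathbb R^d}f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt,$$

and $|V_gf|^2$ is the spectrogram. We regard $L^2(K)$ as a subspace of $L^2(\mathbb R^d)$ and write $f\sim h$ if $f=\tau h$ with $|\tau|=1$. Given $\mathcal L\subseteq\mathbb R^{2d}$, we say that $(g,\mathcal L)$ *does phase retrieval on* $L^2(K)$ if

$$f,h\in L^2(K),\quad |V_gf|=|V_gh|\ \text{ on }\mathcal L\quad\Longrightarrow\quad f\sim h .$$

Put $T_xg=g(\cdot-x)$, $g_s=(T_sg)\overline g$ and $\mathfrak T(g,\Lambda)=\{T_\lambda g:\lambda\in\Lambda\}$. Let $PW^1_S$ be the space of integrable functions whose Fourier transform is supported in the compact set $S$. A set is a *uniqueness set* for $PW^1_S$ if only the zero element vanishes on it.

**Theorem 1.1** (Grohs, Liehr, Shafkulovska [14, Theorem 1.3]). *Let $K\subseteq\mathbb R^d$ be compact, $\Lambda\subseteq\mathbb R^d$ and $g\in C(\mathbb R^d)$. Assume that $\mathfrak T(g_s,\Lambda)$ spans a dense subspace of $C(K)$ for each $s\in K-K$. Then $(g,\Lambda\times\Gamma)$ does phase retrieval on $L^2(K)$ for each uniqueness set $\Gamma$ for $PW^1_{K-K}$. One may take for $\Gamma$ any lattice whose reciprocal lattice $\Gamma^*$ has a fundamental domain containing $K-K$.*

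A set is *$\delta$-separated* if its points have mutual distance at least $\delta$, and *separated* if this holds for some $\delta>0$. To obtain a separated sampling set from Theorem 1.1, one has to solve a family of completeness problems with a single separated set $\Lambda$. In [14] this is done for products of Gaussians and entire functions of exponential type, including Hermite and band-limited windows. For general continuous square-integrable windows with $g_s\neq0$ for all $s\in K-K$, only the non-discrete sets $\mathbb R^d\times\Gamma$ are obtained [14, Theorem 1.13].

### 1.2. Phaseless sampling of the short-time Fourier transform

For the Gaussian window, lattice uniqueness of compactly supported signals goes back to Grohs and Liehr [12]. Wellershoff [21] showed that two window positions suffice if $d=1$. Liehr [17] extended Zalik's completeness theorem to polynomial multiples of a Gaussian.

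On the whole space $L^2(\mathbb R)$ no lattice gives uniqueness [2, 11]. Sufficiently dense square-root lattices do so for a class of entire windows [13], but they are not separated. Recently, de Dios Pont, Greilhuber, Liehr and Taylor [8] constructed separated sets which give phase retrieval on $L^2(\mathbb R^d)$ for polynomial multiples of the Gaussian, and asked about larger classes of windows. Compactly supported windows are treated by Chen, Lu, Sun and Zhao [7], who use two suitably matched windows.

All of these discrete uniqueness results require a special structure of the window. We are not aware of an earlier one which applies to a general given window, even for compactly supported signals.

### 1.3. Objectives of this paper

We have three aims:

- We show that in the lattice case of Theorem 1.1 one sample per frequency is enough.
- We construct separated sets which work for every square-integrable window for which phase retrieval on $L^2(K)$ is possible at all.
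- We determine how many points such a set needs, and show that it cannot be a lattice if $K$ has an interior point.

The positive results use an idea of Olevskii and Ulanovskii [18, Section 3], related to earlier work of Landau [16]. They split $\mathbb Z$ into infinitely many uniqueness sets and shift these along a dense sequence, in order to sample functions with periodic spectral gaps. We shift the pieces through the time-frequency plane and control their size by the Beurling–Malliavin theorem. For the use of sparse complete exponential systems in linear Gabor analysis, see [5]. The main negative result rests on a window which forces certain thin tubes in the time-frequency plane to carry complete systems of exponentials.

### 1.4. Main results

#### 1.4.1. One sample per frequency

We begin in the setting of Theorem 1.1.

**Theorem 1.2.** *Let $K\subseteq\mathbb R^d$ be compact and $\Lambda,\Gamma\subseteq\mathbb R^d$. Suppose that $\Gamma$ remains a uniqueness set for $PW^1_{K-K}$ after removal of any bounded set. This holds if $\Gamma$ is a lattice and $K-K$ lies in a fundamental domain of $\Gamma^*$. Then there is a set $\mathcal L\subseteq\Lambda\times\Gamma$, with at most one point in each row $\Lambda\times\{\gamma\}$, such that for every $g\in C(\mathbb R^d)$:*

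*i) if $f,h\in L^2(K)$ and $|V_gf|=|V_gh|$ on $\mathcal L$, then $|V_gf|=|V_gh|$ on $\Lambda\times\mathbb R^d$;*

*ii) if $\mathfrak T(g_s,\Lambda)$ is complete in $C(K)$ for all $s$ in a dense subset of $K-K$, then $(g,\mathcal L)$ does phase retrieval on $L^2(K)$.*

If $\Gamma$ is separated, then so is $\mathcal L$, even for $\Lambda=\mathbb R^d$. Thus a separated sampling set does not require completeness of *discrete* translates.

#### 1.4.2. Arbitrary windows

The main theorem is a quantitative form of this observation. It also covers certain unbounded supports.

**Definition 1.3.** Let $b>0$. A closed set $K\subseteq\mathbb R^d$ is *$b$-thin* if $K_1-K_1+b^{-1}\mathbb Z$ is not dense in $\mathbb R$, where $K_1=\{t_1:t\in K\}$.

If $K_1$ lies in an interval of length $\kappa$ and $2b\kappa<1$, then $K$ is $b$-thin. Hence every compact set is $b$-thin for all small $b$. The union of slabs $\{t:t_1\in[0,\kappa]+b^{-1}\mathbb Z\}$ with $2b\kappa<1$ is $b$-thin as well, and it may fill almost half of the space.

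Denote open balls by $B_r(x)$, Lebesgue measure by $|\cdot|$, and the counting function of a set by $\nu_{\mathcal L}(R)=\#(\mathcal L\cap B_R(0))$. Further, let

$$W(g)=\{s\in\mathbb R^d:\|g_s\|_{L^1}>0\},\qquad W(K)=\{s\in\mathbb R^d:|K\cap(K+s)|>0\}.$$

**Theorem 1.4.** *Let $b>0$, and let $N:(0,\infty)\to[0,\infty)$ be non-decreasing with*

$$\int_1^\infty\frac{N(R)^2}{R^3}\,dR=\infty. \tag{1}$$

*There is a set $\mathcal L\subseteq\mathbb R^{2d}$, depending only on $d$, $b$ and $N$, with the following properties.*

*i) Distinct points $(x,\omega),(x',\omega')\in\mathcal L$ satisfy $|\omega_1-\omega_1'|\ge b$. In particular, $\mathcal L$ is $b$-separated.*

*ii) $\nu_{\mathcal L}(R)\le N(R)$ for all $R>0$.*

*iii) Let $K$ be $b$-thin, $g\in L^2(\mathbb R^d)$ and $f,h\in L^2(K)$. If $|V_gf|=|V_gh|$ on $\mathcal L$, then $|V_gf|=|V_gh|$ on $\mathbb R^{2d}$.*

*iv) Let $K$ be compact and $b$-thin, and let $0\ne g\in L^2(\mathbb R^d)$. Then $(g,\mathcal L)$ does phase retrieval on $L^2(K)$ if and only if*

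$$W(K)\subseteq\overline{W(g)}. \tag{2}$$

*If (2) fails, then not even $(g,\mathbb R^{2d})$ does phase retrieval on $L^2(K)$.*

For square-integrable windows, (2) follows from the hypothesis of Theorem 1.1, whatever $\Lambda$ is. It holds for every non-zero real-analytic window. It also holds whenever $g\neq0$ almost everywhere on some translate of $K$, for instance for rectangular, Hann and B-spline windows which are at least as long as the signal. Condition (1) allows $N(R)\asymp R/\sqrt{\log R}$, whereas a lattice has $\nu_{\mathcal L}(R)\asymp R^{2d}$.

For unbounded $b$-thin sets $K$, part iii) gives phase retrieval on $L^2(K)$ whenever the entire spectrogram does. By [9, Theorem 1.1], this is the case if the zero set of $V_gg$ has bounded, possibly empty, interior.

#### 1.4.3. Unknown supports

Without separation, the same number of samples handles all compact supports simultaneously. This extends [14, Theorem 1.12], which provides a set of density zero for real Gaussian windows and compactly supported $L^4$-functions.

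**Theorem 1.5.** *Let $N$ be as in Theorem 1.4. There is a set $\mathcal L\subseteq\mathbb R^{2d}$ with $\nu_{\mathcal L}\le N$ such that $(g,\mathcal L)$ does phase retrieval on $L^2(K)$ for every compact $K\subseteq\mathbb R^d$ and every $g\in L^2(\mathbb R^d)$ for which $W(g)$ is dense in $\mathbb R^d$.*

#### 1.4.4. Optimality

A single smooth window shows that (1) is necessary in Theorems 1.4 and 1.5, and that neither lattices nor separated product sets can be used.

**Theorem 1.6.** *Let $K\subseteq\mathbb R^d$ be a closed set containing a ball of radius $\rho$. There is a Schwartz function $g\ge0$ such that $W(g)$ is dense in $\mathbb R^d$, but $(g,\mathcal L)$ does not do phase retrieval on $L^2(K)$ in any of the following cases:*

*i) $\int_1^\infty\nu_{\mathcal L}(R)^2R^{-3}\,dR<\infty$;*

*ii) $\mathcal L\subseteq\Lambda\times\mathbb R^d$ for a separated set $\Lambda\subseteq\mathbb R^d$;*

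*iii) $\mathcal L$ is a translate of a lattice in $\mathbb R^{2d}$, of any density;*

*iv) $\mathcal L$ is $C_d/\rho$-separated, where $C_d$ depends only on $d$.*

The cube $[0,\kappa]^d$ is $b$-thin if $2b\kappa<1$. Our last result shows that the constant $2$ cannot be lowered for sets with property i) of Theorem 1.4.

**Theorem 1.7.** *Let $b,\kappa>0$ with $2b\kappa>1$. There is a strictly positive Schwartz function $g$ such that $(g,\mathcal L)$ does not do phase retrieval on $L^2([0,\kappa]^d)$ for any set $\mathcal L$ with property i) of Theorem 1.4.*

These optimality statements concern results valid for all windows satisfying (2); a particular window may need fewer samples. We do not decide the case $2b\kappa=1$. For general separated sets, Theorem 1.6 iv) gives the optimal separation $\asymp1/\kappa$ on the cube only up to a dimensional constant. All results concern uniqueness rather than stability, and, unlike [8], they require a condition on the support of the signal.

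### 1.5. Outline

Section 2 collects the tools. Section 3 contains the proof of Theorem 1.2 and the analysis of condition (2). Theorems 1.4 and 1.5 are proved in Section 4, Theorem 1.6 in Section 5, and Theorem 1.7 in Section 6.

## 2. Preliminaries and basic definitions

### 2.1. (Short-time) Fourier transform

We use the normalization $\mathcal Ff(\omega)=\hat f(\omega)=\int f(t)e^{-2\pi i\omega\cdot t}dt$. The function $V_gf$ is continuous if $f,g\in L^2(\mathbb R^d)$, and also if $g$ is continuous and $f\in L^2(\mathbb R^d)$ has compact support. In the first case $V_gf\in L^2(\mathbb R^{2d})$; see [10].

Whenever $f\overline{T_xg}\in L^2(\mathbb R^d)$, Plancherel's theorem gives

$$\mathcal F\big(|V_gf(x,\cdot)|^2\big)(s)=\int_{\mathbb R^d}f_s(t)\overline{T_xg_s(t)}\,dt,\qquad s\in\mathbb R^d. \tag{3}$$

For $f,g\in L^2(\mathbb R^d)$ this applies to almost every $x$. Taking the Fourier transform in $x$ yields the classical relation

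$$\mathcal F\big(|V_gf|^2\big)(\xi,s)=\widehat{f_s}(\xi)\,\overline{\widehat{g_s}(\xi)},\qquad \xi,s\in\mathbb R^d. \tag{4}$$

The map $s\mapsto f_s$ is continuous from $\mathbb R^d$ to $L^1(\mathbb R^d)$. If $f_s=h_s$ for all $s$, then $f(t')\overline{f(t)}=h(t')\overline{h(t)}$ for almost all $(t,t')$, and hence $f\sim h$.

### 2.2. Lattices and complex exponentials

A lattice in $\mathbb R^m$ is a set $\Gamma=M\mathbb Z^m$ with $M$ invertible. Its density is $D(\Gamma)=|\det M|^{-1}$ and its reciprocal lattice is $\Gamma^*=M^{-T}\mathbb Z^m$. A fundamental domain is a measurable set containing exactly one point of each coset.

Let $E_\omega(t)=e^{2\pi i\omega\cdot t}$ and $E(\Omega)=\{E_\omega:\omega\in\Omega\}$. For a bounded measurable set $U$, the system $E(\Omega)$ is incomplete in $L^2(U)$ exactly if $\hat u$ vanishes on $\Omega$ for some non-zero $u\in L^2(U)$. This property is invariant under translations of $U$ and of $\Omega$.

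A family $\mathcal I$ of disjoint bounded intervals is *long* if

$$\sum_{I\in\mathcal I}\frac{|I|^2}{1+\operatorname{dist}(0,I)^2}=\infty .$$

The Beurling–Malliavin density $D_{BM}(\Omega)$ of a locally finite set $\Omega\subseteq\mathbb R$ is the supremum of all $D\ge0$ for which there is a long family $\mathcal I$ with $\#(\Omega\cap I)\ge D|I|$ for all $I\in\mathcal I$.

**Theorem 2.1** (Beurling, Malliavin [6]; see [19] for this formulation). *Let $\Omega\subseteq\mathbb R$ be locally finite and $a>0$. Then $E(\Omega)$ is complete in $L^2[0,a]$ if $a<D_{BM}(\Omega)$, and incomplete if $a>D_{BM}(\Omega)$.*

**Theorem 2.2** (Ingham [15]). *Let $\delta>0$ and $T>1/\delta$. There are $A,B>0$, depending only on $T$ and $\delta$, such that*

$$A\|c\|_2\le\Big\|\sum_jc_jE_{\lambda_j}\Big\|_{L^2[0,T]}\le B\|c\|_2$$

*for all $\delta$-separated real sequences $(\lambda_j)$ and all finitely supported $c$.*

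## 3. Abstract theory

### 3.1. Splitting of uniqueness sets

The following lemma adapts [18, Lemma 1] to $PW^1_S$ and to general sets $\Gamma$.

**Lemma 3.1.** *Let $S\subseteq\mathbb R^d$ be compact and non-empty. Suppose that $\Gamma\setminus B_R(0)$ is a uniqueness set for $PW^1_S$ for every $R>0$. Then $\Gamma$ contains pairwise disjoint uniqueness sets $\Gamma_1,\Gamma_2,\dots$ for $PW^1_S$. The assumption holds if $\Gamma$ is a lattice and $S$ lies in a fundamental domain of $\Gamma^*$.*

*Proof.* **Step 1: Finite sets.** Given $R,\varepsilon>0$ and $y\in\mathbb R^d$, we claim that there is a finite set $F\subseteq\Gamma\setminus B_R(0)$ such that

$$\Phi\in PW^1_S,\quad \Phi|_F=0\quad\Longrightarrow\quad|\Phi(y)|\le\varepsilon\|\Phi\|_1. \tag{5}$$

Suppose not, and choose increasing finite sets $G_j$ whose union is dense in $\Gamma\setminus B_R(0)$. There are $\Phi_j\in PW^1_S$ with $\|\Phi_j\|_1=1$, $\Phi_j|_{G_j}=0$ and $|\Phi_j(y)|>\varepsilon$. Since $|\widehat{\Phi_j}|\le1$, a subsequence of $(\widehat{\Phi_j})$ converges weakly in $L^2(S)$. Along it, $\Phi_j$ converges pointwise to a continuous function $\Phi$ with spectrum in $S$. By Fatou's lemma, $\Phi\in PW^1_S$. But $\Phi$ vanishes on $\Gamma\setminus B_R(0)$ and $|\Phi(y)|\ge\varepsilon$, a contradiction.

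**Step 2: Distribution of the finite sets.** Let $(i_n,y_n,l_n)_{n\in\mathbb N}$ enumerate $\mathbb N\times\mathbb Q^d\times\mathbb N$. Choose inductively a finite set $F_n\subseteq\Gamma$ which satisfies (5) for $y=y_n$ and $\varepsilon=1/l_n$, and which lies outside a ball containing $F_1,\dots,F_{n-1}$. The sets $\Gamma_i=\bigcup_{n:\,i_n=i}F_n$ are disjoint. By (5), a function in $PW^1_S$ which vanishes on $\Gamma_i$ vanishes on $\mathbb Q^d$, and hence everywhere.

**Step 3: Lattices.** The sets $S+\gamma^*$, $\gamma^*\in\Gamma^*$, are disjoint and compact, and form a locally finite family. They do not cover $\mathbb R^d$, since $S$ would otherwise be open. If $\Phi\in PW^1_S$ vanishes at all but finitely many points of $\Gamma$, then the $\Gamma^*$-periodization of $\hat\Phi$ is a trigonometric polynomial. It vanishes on the non-empty open set $\mathbb R^d\setminus(S+\Gamma^*)$, so it is zero. As the translates of $S$ are disjoint, $\hat\Phi=0$. $\square$

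*Proof of Theorem 1.2.* We may assume that $K$ and $\Lambda$ are non-empty. Let $(x_i)$ be a sequence which is dense in $\Lambda$. Apply Lemma 3.1 with $S=K-K$ and put

$$\mathcal L=\bigcup_{i\in\mathbb N}\{x_i\}\times\Gamma_i .$$

Each row contains at most one point, because the $\Gamma_i$ are disjoint.

Suppose that $\Phi=|V_gf|^2-|V_gh|^2$ vanishes on $\mathcal L$. Since $g$ is locally bounded, (3) holds for every $x$ and shows that $\Phi(x,\cdot)\in PW^1_{K-K}$. Hence $\Phi(x_i,\cdot)=0$ for all $i$, and i) follows by continuity.

By i) and (3), we have $\int_K(f_s-h_s)\overline{T_\lambda g_s}\,dt=0$ for all $\lambda\in\Lambda$ and all $s$. If $\mathfrak T(g_s,\Lambda)$ is complete in $C(K)$, this forces $f_s=h_s$. Under the assumption of ii), continuity in $s$ gives $f_s=h_s$ for all $s\in K-K$. For all other $s$ both functions vanish. Thus $f\sim h$. $\square$

### 3.2. The entire spectrogram

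We next identify the windows for which sampling can succeed at all. Both directions use familiar arguments; compare [1], [4] and [14, Theorem 1.13].

**Proposition 3.2.** *Let $K\subseteq\mathbb R^d$ be compact and $0\ne g\in L^2(\mathbb R^d)$. Then $(g,\mathbb R^{2d})$ does phase retrieval on $L^2(K)$ if and only if (2) holds.*

*Proof.* Assume (2), and let $f,h\in L^2(K)$ have the same spectrogram. If $s\in W(g)$, then $\widehat{g_s}$ has no zeros in some ball. By (4), the entire function $\widehat{f_s}-\widehat{h_s}$ vanishes on this ball, so $f_s=h_s$. By continuity this extends to $\overline{W(g)}\supseteq W(K)$. For $s\notin W(K)$ we have $f_s=h_s=0$. Hence $f\sim h$.

If (2) fails, there are $s_0\in W(K)$ and $r>0$ with $B_{2r}(s_0)\cap W(g)=\emptyset$. Since $0\in W(g)$, we have $|s_0|\ge2r$. Choose a set $U\subseteq K\cap(K+s_0)$ of positive measure which lies in an open ball of radius $r$. Then $u=\mathbf 1_U$ and $v=\mathbf 1_{U-s_0}$ belong to $L^2(K)$, satisfy $uv=0$, and

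$$|V_gu(x,\omega)\,V_gv(x,\omega)|\le\iint u(t)v(t-s)|g_s(t-x)|\,dt\,ds\le\int_{B_{2r}(s_0)}\|g_s\|_1\,ds=0 .$$

Thus $u+v$ and $u-v$ have the same spectrogram, although $u+v\not\sim u-v$. $\square$

## 4. Arbitrary window functions

### 4.1. Frequency blocks

Let $e_1$ be the first unit vector of $\mathbb R^d$ and $\mathbf e=(0,e_1)\in\mathbb R^{2d}$. In the direction $\mathbf e$, the spectrogram inherits a spectral gap from the signal, regardless of the window.

**Proposition 4.1.** *Let $K$ be $b$-thin, $f,h\in L^2(K)$, $g\in L^2(\mathbb R^d)$ and $z\in\mathbb R^{2d}$. Let $Z\subseteq\mathbb Z$ satisfy $D_{BM}(Z)\ge1$. If $|V_gf|=|V_gh|$ on $z+bZ\mathbf e$, then the same holds on $z+b\mathbb Z\mathbf e$.*

*Proof.* Write $z=(x,\omega)$ and set

$$p(t_1)=\int_{\mathbb R^{d-1}}f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt_2\cdots dt_d,$$

with no integration if $d=1$. Then $p\in L^1(\mathbb R)$ vanishes outside $K_1$, and $V_gf(z+\tau\mathbf e)=\hat p(\tau)$. The function $|\hat p|^2$ is the Fourier transform of $s\mapsto\int p(t)\overline{p(t-s)}\,dt$, which is integrable and vanishes outside $K_1-K_1$. The same applies to $h$. After a dilation we obtain

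$$|V_gf(z+b\tau\mathbf e)|^2-|V_gh(z+b\tau\mathbf e)|^2=\hat\phi(\tau),\qquad\tau\in\mathbb R,$$

where $\phi\in L^1(\mathbb R)$ vanishes outside $b(K_1-K_1)$. Since $K$ is $b$-thin, there are $a\in\mathbb R$ and $0<\eta<1/2$ such that $\phi=0$ on $(a-2\eta,a)+\mathbb Z$.

The function $\psi=\mathbf 1_{[a,a+1)}\sum_{n\in\mathbb Z}T_n\phi$ is integrable and supported in $[a,a+1-2\eta]$, and $\hat\psi=\hat\phi$ on $\mathbb Z$. Hence $\psi*\mathbf 1_{[0,\eta]}$ belongs to $L^2[a,a+1-\eta]$, and its Fourier transform vanishes on $Z$. By Theorem 2.1 it is zero. The Fourier transform of $\mathbf 1_{[0,\eta]}$ has only isolated zeros, so $\psi=0$. Therefore $\hat\phi=0$ on $\mathbb Z$. $\square$

Condition (1) leaves room for infinitely many disjoint sets $Z$ of this kind.

**Lemma 4.2.** *Let $b$ and $N$ be as in Theorem 1.4. There are integers $0\le m_k\le2^{k-1}$, $k\in\mathbb N=\{1,2,\dots\}$, and a partition $\mathbb N=\bigcup_{i\in\mathbb N}J_i$ such that*

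$$m_1+\dots+m_k\le N(2^kb)\quad\text{for all }k,\qquad\sum_{k\in J_i}4^{-k}m_k^2=\infty\quad\text{for all }i. \tag{6}$$

*Proof.* By (1) and monotonicity, the sequence $(2^{-k}N(2^kb))_k$ is not in $\ell^2$. This remains true if its terms are truncated at $1/2$. Put

$$N_0=0,\qquad N_k=\big\lfloor\min\{N(2^kb),2^{k-1}\}\big\rfloor,\qquad m_k=N_k-N_{k-1}.$$

Rounding changes $2^{-k}N_k$ by at most $2^{-k}$, so $(2^{-k}N_k)_k\notin\ell^2$. The $N_k$ are non-decreasing, which gives $0\le m_k\le2^{k-1}$ and the first part of (6). Moreover,

$$2^{-k}N_k=\sum_{j=1}^k2^{-(k-j)}\,2^{-j}m_j .$$

Convolution with a summable sequence preserves $\ell^2$, so $(2^{-k}m_k)_k\notin\ell^2$. We can therefore cut $\mathbb N$ into consecutive finite segments, on each of which the sum of $4^{-k}m_k^2$ is at least $1$. Distribute the segments among the sets $J_i$ so that each $J_i$ receives infinitely many. $\square$

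### 4.2. Implications for sampled STFT phase retrieval

*Proof of Theorem 1.4.* Take $m_k$ and $J_i$ from Lemma 4.2. Let $(z_i)$ be a dense sequence in $\{(x,\omega)\in\mathbb R^{2d}:0\le\omega_1<b\}$, and define

$$Z_i=\mathbb Z\cap\bigcup_{k\in J_i}[2^k,2^k+m_k),\qquad \mathcal L=\bigcup_{i\in\mathbb N}(z_i+bZ_i\mathbf e). \tag{7}$$

Each $k\in\mathbb N$ contributes one block of $m_k$ points. Their coordinates $\omega_1$ have spacing $b$ and lie in $[2^kb,\tfrac32\,2^kb)$. These intervals have mutual distance at least $b$, which proves i).

The $k$-th block can meet $B_R(0)$ only if $2^kb<R$. If there is no such $k$, then $\nu_{\mathcal L}(R)=0$. Otherwise, the largest such $k$ gives

$$\nu_{\mathcal L}(R)\le m_1+\dots+m_k\le N(2^kb)\le N(R).$$

This proves ii).

By (6), the non-empty intervals $[2^k,2^k+m_k)$ with $k\in J_i$ form a long family. Each contains as many points of $Z_i$ as its length, so $D_{BM}(Z_i)\ge1$. In the situation of iii), Proposition 4.1 now shows that $|V_gf|=|V_gh|$ on $\bigcup_i(z_i+b\mathbb Z\mathbf e)$. This set is dense in $\mathbb R^{2d}$, and iii) follows by continuity.

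Finally, iv) follows from iii) and Proposition 3.2. $\square$

**Example 4.3** (An explicit set). Take $m_k=\lfloor2^{k-1}/\sqrt k\rfloor$, and let $J_i$ consist of the positive odd multiples of $2^{i-1}$. The harmonic series diverges along each $J_i$, so the second part of (6) holds. The set (7) then has properties i), iii) and iv) of Theorem 1.4, and $\nu_{\mathcal L}(R)=O(R/\sqrt{\log R})$.

*Proof of Theorem 1.5.* Apply Lemma 4.2 with $b=1$. Let $(z_i,p_i)_{i\in\mathbb N}$ enumerate all pairs consisting of a rational point of $\{0\le\omega_1<1\}$ and a positive integer. Put

$$Z_i=\mathbb Z\cap\bigcup_{k\in J_i}[2^kp_i,2^kp_i+m_k),\qquad\mathcal L=\bigcup_{i\in\mathbb N}(z_i+p_i^{-1}Z_i\mathbf e).$$

The $k$-th block has $m_k$ points, all with $\omega_1\ge2^k$. As before, $\nu_{\mathcal L}\le N$ and $D_{BM}(Z_i)\ge1$.

A compact set $K$ is $1/p$-thin for some $p\in\mathbb N$. Suppose that the spectrograms of $f,h\in L^2(K)$ agree on $\mathcal L$. Proposition 4.1, applied to all $i$ with $p_i=p$, shows that they agree on a dense set, and hence everywhere. Proposition 3.2 gives $f\sim h$. $\square$

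## 5. Discretization barriers

This section proves Theorem 1.6. Translating a signal translates its spectrogram, and the four conditions on $\mathcal L$ are translation invariant. We may therefore assume that $B_\rho(0)\subseteq K$.

### 5.1. A window built from spikes and plateaus

For $n\in\mathbb N$ let

$$a_n=\big(\tfrac14+2^{-n-1}\big)\rho\,e_1,\qquad r_n=2^{-n-6}\rho,\qquad\varepsilon_n=2^{-n}\min\{r_n,1/\rho\}.$$

For $m>n$ we have $|a_n-a_m|\ge16r_n$. Thus the balls $B_{5r_n}(a_n)$ are pairwise disjoint. They lie in $B_\rho(0)\cap\{s:s\cdot e_1>\rho/4\}$.

**Lemma 5.1.** *There are a Schwartz function $g\ge0$ with $W(g)$ dense in $\mathbb R^d$, points $y_n\in\mathbb R^d$ and constants $c_n>0$ such that for every $n$:*

*i) $g=c_n$ on $B_{3r_n}(y_n+a_n)$;*

*ii) if $p,q\in\operatorname{supp}g$ and $p-q\in B_{2r_n}(a_n)$, then $q\in B_{\varepsilon_n}(y_n)$.*

*Proof.* Let $\varphi_n$ be the sum of two non-negative smooth functions. The first, the *spike*, is supported in $B_{\varepsilon_n}(0)$ and positive at $0$. The second, the *plateau*, is supported in $B_{4r_n}(a_n)$ and equals $1$ on $B_{3r_n}(a_n)$.

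Let $A$ be the closure of $\bigcup_nB_{2r_n}(a_n)$, and let $(q_j)$ be a dense sequence in $\mathbb R^d\setminus(A\cup-A)$. Since $0,\pm q_j\notin A$, there are non-negative $\psi_j\in C_c^\infty(\mathbb R^d)$, positive at $0$ and $q_j$, such that $\operatorname{supp}\psi_j-\operatorname{supp}\psi_j$ does not meet $A$. Set

$$g=\sum_nc_nT_{y_n}\varphi_n+\sum_jc_j'T_{y_j'}\psi_j .$$

Here the translations are chosen so that the supports of the summands have mutual distance greater than $\rho$. The positive coefficients are then chosen so small that the series converge in the Schwartz space.

Property i) is clear. The symmetric set $W(g)$ contains all $q_j$ and all balls $B_{3r_n}(a_n)$, so it is dense.

Let $p,q$ be as in ii). Since $|p-q|<\rho$, both points lie in the support of the same summand. Since $p-q\in A$, this summand is $c_mT_{y_m}\varphi_m$ for some $m$. The inequality $(p-q)\cdot e_1>\rho/4>8r_m$ forces $q$ to belong to the spike and $p$ to the plateau. Then $p-q\in B_{5r_m}(a_m)$, so $m=n$. $\square$

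For $\mathcal L\subseteq\mathbb R^{2d}$, denote the frequencies occurring in a tube by

$$\Omega(x_0,\varepsilon)=\{\omega\in\mathbb R^d:(x,\omega)\in\mathcal L\text{ for some }x\in B_\varepsilon(x_0)\}.$$

**Proposition 5.2.** *Let $g$ be as in Lemma 5.1. Suppose that $E(\Omega(x_0,2\varepsilon_n))$ is incomplete in $L^2(B_{r_n}(0))$ for some $n\in\mathbb N$ and some $x_0\in B_{\rho/4}(-y_n)$. Then $(g,\mathcal L)$ does not do phase retrieval on $L^2(K)$.*

*Proof.* Put $t=x_0+y_n$. The balls $U=B_{r_n}(t+a_n)$ and $U'=B_{\varepsilon_n}(t)$ are disjoint subsets of $B_\rho(0)$. Choose $0\ne u\in L^2(U)$ with $\hat u=0$ on $\Omega(x_0,2\varepsilon_n)$, and let $v=\mathbf 1_{U'}$.

Suppose that both $V_gu$ and $V_gv$ are non-zero at some $(x,\omega)\in\mathcal L$. Then $\operatorname{supp}g$ contains points $p\in U-x$ and $q\in U'-x$. Their difference lies in $B_{2r_n}(a_n)$, so $|q-y_n|<\varepsilon_n$ by Lemma 5.1 ii). It follows that $|x-x_0|<2\varepsilon_n$. Consequently,

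$$\omega\in\Omega(x_0,2\varepsilon_n)\qquad\text{and}\qquad U-x\subseteq B_{3r_n}(y_n+a_n).$$

Lemma 5.1 i) gives $V_gu(x,\omega)=c_n\hat u(\omega)=0$, a contradiction.

Hence $V_gu\cdot V_gv=0$ on $\mathcal L$. The inequivalent functions $u+v$ and $u-v$ therefore have the same spectrogram samples. $\square$

### 5.2. Incomplete systems of exponentials

We need three criteria for incompleteness.

**Lemma 5.3.** *If $\Omega\subseteq\mathbb R^d$ and $\int_1^\infty\nu_\Omega(R)^2R^{-3}dR<\infty$, then $E(\Omega)$ is incomplete in $L^2(B_r(0))$ for every $r>0$.*

*Proof.* For $1\le j\le d$ let

$$\Omega_j=\{\omega_j:\omega\in\Omega,\ |\omega_j|=\|\omega\|_\infty\}\subseteq\mathbb R .$$

The interval $[-2^k,2^k]$ contains at most $M_k=\nu_\Omega(2^{k+1}\sqrt d)$ points of $\Omega_j$. By the assumption and monotonicity, $\sum_k4^{-k}M_k^2<\infty$.

We claim that $D_{BM}(\Omega_j)=0$. Let $D>0$, and let $\mathcal I$ be a family of disjoint bounded intervals with $\#(\Omega_j\cap I)\ge D|I|$. Let $\mathcal I_k$ consist of those $I$ with $2^{k-1}<\sup_{t\in I}|t|\le2^k$. Their total length is at most $M_k/D$, which is at most $2^{k-2}$ for large $k$. For such $k$, every $I\in\mathcal I_k$ satisfies $\operatorname{dist}(0,I)\ge2^{k-2}$, and so

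$$\sum_{I\in\mathcal I_k}\frac{|I|^2}{1+\operatorname{dist}(0,I)^2}\le\frac{16}{D^2}\,4^{-k}M_k^2 .$$

The remaining intervals lie in a bounded set and contribute a finite amount. Thus $\mathcal I$ is not long, which proves the claim.

By Theorem 2.1 there are non-zero $u_j\in L^2[0,r/\sqrt d]$ with $\widehat{u_j}=0$ on $\Omega_j$. The function $u_1\otimes\dots\otimes u_d$ belongs to $L^2(B_r(0))$, and its Fourier transform vanishes on $\Omega$. $\square$

The next proof is a dimension count in the spirit of Ramanathan and Steger [20].

**Lemma 5.4.** *Let $\mathcal L$ be a translate of a lattice $\mathcal L_0\subseteq\mathbb R^{2d}$, and let $\varepsilon,r>0$ satisfy $D(\mathcal L_0)\varepsilon^d<r^d$. Then $E(\Omega(x_0,\varepsilon))$ is incomplete in $L^2(B_r(0))$ for some $x_0\in\mathbb R^d$.*

*Proof.* Write $B_r=B_r(0)$. For $L>0$ and $z=(x_0,\omega_0)$, let $P_{z,L}$ be the orthogonal projection in $L^2(B_r)$ onto

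$$\operatorname{span}\{E_\omega:\omega\in\Omega(x_0,\varepsilon)\cap B_L(\omega_0)\}.$$

Put $F_L(z)=\|P_{z,L}E_{\omega_0}\|^2$. This function is lower semicontinuous, bounded by $|B_r|$, and non-decreasing in $L$. It is $\mathcal L_0$-periodic, because multiplication by an exponential is unitary.

By Plancherel's theorem, every orthogonal projection $P$ of finite rank in $L^2(B_r)$ satisfies $\int_{\mathbb R^d}\|PE_{\omega_0}\|^2d\omega_0=\operatorname{rank}P$. For $\omega_0\in B_R$, the range of $P_{z,L}$ lies in the span of $E(\Omega(x_0,\varepsilon)\cap B_{R+L})$. Hence

$$\int_{B_R}F_L(x_0,\omega_0)\,d\omega_0\le\#\big(\mathcal L\cap(B_\varepsilon(x_0)\times B_{R+L})\big).$$

Integration over $x_0\in B_R$ gives

$$\int_{B_R\times B_R}F_L(z)\,dz\le|B_\varepsilon|\cdot\#\big(\mathcal L\cap(B_{R+\varepsilon}\times B_{R+L})\big).$$

Divide by $|B_R|^2$ and let $R\to\infty$. We find that the mean of $F_L$ over a fundamental domain of $\mathcal L_0$ is at most $D(\mathcal L_0)|B_\varepsilon|$.

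If all systems $E(\Omega(x_0,\varepsilon))$ were complete, then $F_L$ would increase pointwise to $|B_r|$ as $L\to\infty$. Monotone convergence would give $|B_r|\le D(\mathcal L_0)|B_\varepsilon|$, contrary to the assumption. $\square$

The last criterion is a standard interpolation argument.

**Lemma 5.5.** *There is a constant $C_d'$ such that $E(\Omega)$ is incomplete in $L^2(B_r(0))$ whenever $\Omega\subseteq\mathbb R^d$ is $\delta$-separated and $r\delta\ge C_d'$.*

*Proof.* We may assume that $\Omega\ne\emptyset$. Choose $\omega_0$ at distance $\delta/2$ from a point of $\Omega$. Then $\omega_0\notin\Omega$, and $\Omega'=\Omega\cup\{\omega_0\}$ is $\delta/2$-separated. Fix $\phi\in C_c^\infty(B_1(0))$ with $\hat\phi(0)=1$. Since $|\hat\phi(\omega)|\lesssim|\omega|^{-d-1}$,

$$\sup_{\omega'\in\Omega'}\sum_{\omega\in\Omega'\setminus\{\omega'\}}|\hat\phi(r(\omega-\omega'))|\lesssim(r\delta)^{-d-1},$$

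with a constant depending only on $d$. If $C_d'$ is large, the left-hand side is at most $1/2$, and the matrix $(\hat\phi(r(\omega-\omega')))_{\omega,\omega'}$ is invertible on $\ell^1(\Omega')$. Thus there is $c\in\ell^1(\Omega')$ such that

$$u(t)=r^{-d}\phi(t/r)\sum_{\omega'\in\Omega'}c_{\omega'}E_{\omega'}(t)$$

satisfies $\hat u(\omega_0)=1$ and $\hat u=0$ on $\Omega$. $\square$

### 5.3. Implications for sampled STFT phase retrieval

*Proof of Theorem 1.6.* Let $g$ be the window of Lemma 5.1. In each case we verify the hypothesis of Proposition 5.2.

**Case i).** The set $\Omega=\Omega(-y_1,2\varepsilon_1)$ satisfies $\nu_\Omega(R)\le\nu_{\mathcal L}(R+|y_1|+2\varepsilon_1)$. Hence Lemma 5.3 applies.

**Case ii).** Let $\Lambda$ be $\delta$-separated and put $\eta=\min\{\delta,\rho/4\}/4$. Every ball $B_{\rho/4}(y)$ contains a point $x_0$ with $B_\eta(x_0)\cap\Lambda=\emptyset$. Indeed, take $x_0=y$ if $B_\eta(y)$ misses $\Lambda$. Otherwise take $x_0$ at distance $2\eta$ from a point of $\Lambda\cap B_\eta(y)$.

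Now choose $n$ with $2\varepsilon_n\le\eta$ and let $y=-y_n$. Then $\Omega(x_0,2\varepsilon_n)$ is empty.

**Case iii).** Let $\mathcal L$ be a translate of the lattice $\mathcal L_0$, and let $G\subseteq\mathbb R^d$ be the projection of $\mathcal L_0$ onto the time variable.

If $G$ is not dense, its closure is a proper closed subgroup of $\mathbb R^d$. It is therefore contained in $\{x:\xi\cdot x\in\mathbb Z\}$ for some $\xi\ne0$. Thus the time coordinates of $\mathcal L$ lie on equidistant parallel hyperplanes. The argument of Case ii), applied on the line through $-y_n$ perpendicular to them, gives an empty tube for large $n$.

Suppose that $G$ is dense. Since $\varepsilon_n/r_n\to0$, we can fix $n$ with $D(\mathcal L_0)(2\varepsilon_n)^d<r_n^d$. By Lemma 5.4, the system $E(\Omega(x_0,2\varepsilon_n))$ is incomplete in $L^2(B_{r_n}(0))$ for some $x_0$. For $(x,\omega)\in\mathcal L_0$ we have

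$$\Omega(x_0+x,2\varepsilon_n)=\Omega(x_0,2\varepsilon_n)+\omega .$$

So $x_0$ may be replaced by any point of the dense set $x_0+G$, and in particular by a point of $B_{\rho/4}(-y_n)$.

**Case iv).** Put $C_d=\max\{4,256\,C_d'\}$ and $\delta=C_d/\rho$. The ball $B_{2\varepsilon_1}(-y_1)$ has diameter at most $2/\rho\le\delta/2$. Hence $\Omega(-y_1,2\varepsilon_1)$ is $\delta/2$-separated. Since $r_1\delta/2=C_d/256\ge C_d'$, Lemma 5.5 applies. $\square$

## 6. The critical spacing

We finish with the proof of Theorem 1.7. Its last step is the complement property argument of Balan, Casazza and Edidin [3].

*Proof of Theorem 1.7.* **Step 1: A slowly varying window.** Fix $\kappa'$ with $1/(2b)<\kappa'<\kappa$. Let $A,B$ be constants for which Theorem 2.2 holds with $\delta=2b$ and both $T=\kappa'$ and $T=\kappa$. Choose $\eta>0$ with $B\kappa\eta e^{\eta\kappa}\le A/2$, and set

$$\theta(t)=\frac1{\cosh(\eta t)},\qquad w_y(t)=\frac{\theta(t-y)}{\theta(-y)},\qquad g=\theta\otimes\dots\otimes\theta .$$

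Since $|\theta'|\le\eta\theta$, for all $y\in\mathbb R$ and $t\in[0,\kappa]$ we have

$$w_y(0)=1,\qquad e^{-\eta\kappa}\le w_y(t)\le e^{\eta\kappa},\qquad|w_y'(t)|\le\eta e^{\eta\kappa}.$$

Let $(\lambda_j)$ be $2b$-separated, let $y_j\in\mathbb R$ be arbitrary, and let $T\in\{\kappa',\kappa\}$. Writing $w_y(t)-1=\int_0^tw_y'(s)\,ds$ and using Minkowski's inequality, we get

$$\Big\|\sum_jc_j(w_{y_j}-1)E_{\lambda_j}\Big\|_{L^2[0,T]}\le\int_0^T\Big\|\sum_jc_jw_{y_j}'(s)E_{\lambda_j}\Big\|_{L^2[0,T]}ds\le\frac A2\|c\|_2 .$$

Therefore

$$\frac A2\|c\|_2\le\Big\|\sum_jc_jw_{y_j}E_{\lambda_j}\Big\|_{L^2[0,T]}\le\Big(B+\frac A2\Big)\|c\|_2 . \tag{8}$$

**Step 2: Two incomplete systems.** Order the points of $\mathcal L$ by their coordinate $\omega_1$, and assign them alternately to $\mathcal L_1$ and $\mathcal L_2$. In each part these coordinates are $2b$-separated. For $z=(x,\omega)$ let

$$G_z(t)=\frac{g(t-x)}{g(-x)}E_\omega(t)=\prod_{l=1}^dw_{x_l}(t_l)e^{2\pi i\omega_lt_l}.$$

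Put $K=[0,\kappa]^d$ and $K'=[0,\kappa']\times[0,\kappa]^{d-1}$. For fixed $t_2,\dots,t_d\in[0,\kappa]$, the product of the factors with $l\ge2$ has modulus between $e^{-d\eta\kappa}$ and $e^{d\eta\kappa}$. Absorb it into the coefficients, apply (8), and integrate the squared inequalities over $t_2,\dots,t_d$. This shows that, for $i=1,2$, the family $(G_z)_{z\in\mathcal L_i}$ is a Riesz sequence both in $L^2(K)$ and in $L^2(K')$.

Such a family is incomplete in $L^2(K)$. Otherwise we could write $\mathbf 1_{K\setminus K'}=\sum_zc_zG_z$ with $c\in\ell^2$, and restriction to $K'$ would give $c=0$, which is impossible.

**Step 3: Non-uniqueness.** By Step 2 there are non-zero $u,v\in L^2(K)$ with $V_gu=0$ on $\mathcal L_1$ and $V_gv=0$ on $\mathcal L_2$. If $u$ and $v$ are linearly independent, then $u+v\not\sim u-v$, while the spectrograms of these two functions agree on $\mathcal L$. If they are dependent, then the spectrograms of $u$ and $0$ agree on $\mathcal L$. In both cases phase retrieval fails. $\square$

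## References

[1] Alaifari, R., and Wellershoff, M. Uniqueness of STFT phase retrieval for bandlimited functions. *Appl. Comput. Harmon. Anal.* 50 (2021), 34–48.

[2] Alaifari, R., and Wellershoff, M. Phase retrieval from sampled Gabor transform magnitudes: counterexamples. *J. Fourier Anal. Appl.* 28 (2022), 9.

[3] Balan, R., Casazza, P., and Edidin, D. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* 20 (2006), 345–356.

[4] Bartusel, D. Injectivity conditions for STFT phase retrieval on $\mathbb Z$, $\mathbb Z_d$ and $\mathbb R^d$. *J. Fourier Anal. Appl.* 29 (2023).

[5] Benedetto, J. J., Heil, C., and Walnut, D. F. Differentiation and the Balian–Low theorem. *J. Fourier Anal. Appl.* 1 (1995), 355–402.

[6] Beurling, A., and Malliavin, P. On the closure of characters and the zeros of entire functions. *Acta Math.* 118 (1967), 79–93.

[7] Chen, T., Lu, H., Sun, W., and Zhao, Y. STFT phase retrieval with two window functions, 2026. arXiv:2602.05210.

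[8] de Dios Pont, J., Greilhuber, J., Liehr, L., and Taylor, M. A. Phase retrieval from a uniformly discrete point set, 2026. arXiv:2609.28341.

[9] de Dios Pont, J., Jaming, P., Liehr, L., and Taylor, M. A. Prescribed holes in the time frequency plane and ptychographic phase retrieval, 2026. arXiv:2611.40713.

[10] Gröchenig, K. *Foundations of Time-Frequency Analysis.* Birkhäuser, 2001.

[11] Grohs, P., and Liehr, L. On foundational discretization barriers in STFT phase retrieval. *J. Fourier Anal. Appl.* 28 (2022), 39.

[12] Grohs, P., and Liehr, L. Injectivity of Gabor phase retrieval from lattice measurements. *Appl. Comput. Harmon. Anal.* 62 (2023), 173–193.

[13] Grohs, P., and Liehr, L. Phaseless sampling on square-root lattices. *Found. Comput. Math.* 25 (2025).

[14] Grohs, P., Liehr, L., and Shafkulovska, I. From completeness of discrete translates to phaseless sampling of the short-time Fourier transform. arXiv:2211.05687, version of November 2022.

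[15] Ingham, A. E. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41 (1936), 367–379.

[16] Landau, H. J. A sparse regular sequence of exponentials closed on large sets. *Bull. Amer. Math. Soc.* 70 (1964), 566–569.

[17] Liehr, L. Translation-based completeness on compact intervals, 2024. arXiv:2409.17563.

[18] Olevskii, A., and Ulanovskii, A. Discrete uniqueness sets for functions with spectral gaps. *Sb. Math.* 208 (2017). arXiv:1609.04571.

[19] Poltoratski, A. A problem on completeness of exponentials. *Ann. of Math.* 178 (2013), 983–1016.

[20] Ramanathan, J., and Steger, T. Incompleteness of sparse coherent states. *Appl. Comput. Harmon. Anal.* 2 (1995), 148–153.

[21] Wellershoff, M. Sampling at twice the Nyquist rate in two frequency bins guarantees uniqueness in Gabor phase retrieval, 2022. arXiv:2206.03946.
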